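# LINEAR FRACTIONAL PROGRAMMING WITH INTEGER VALUES UP TO $M$: DETERMINISTIC PARAMETRIC METHODS NEED $2\log_5M+O(1)$ SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the minimization of a ratio $f_1/f_2$ over a polytope at whose vertices $f_i$ takes values in $\{1,\dots,M_i\}$, by deterministic methods that reach the polytope only through linear subproblems. A method working in the bicriteria plane finds an exact optimum with at most $\log_5(40M_1M_2)$ subproblems. This is optimal in the worst case, up to an additive constant, when $\max\{M_1,M_2\}\le\min\{M_1,M_2\}^\theta$ for a fixed $\theta<1.1955\ldots$ For every larger fixed $\theta$ we determine the optimal number up to a doubly logarithmic term. For $M_1=M_2$, the method of Climaco and Cardoso can need asymptotically 16% more subproblems than the optimum.

## 1. Introduction

This work determines how many linear subproblems are needed to solve a linear fractional program with integer values exactly. The problem is

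$$\min\{f(x)=f_1(x)/f_2(x):x\in X\},\qquad (P_1)$$

where $X$ is a nonempty polytope, $f_1$ and $f_2$ are affine, and $f_i(x)\in\{1,\dots,M_i\}$ at every vertex $x$ of $X$. Minimum ratio spanning trees and assignments with positive integer weights are examples.

Following Climaco and Cardoso [1], we work in the objective space. Let $Y\subset\mathbb Z^2$ be the set of images of the vertices under $x\mapsto(f_2(x),f_1(x))$. We also write $f_2$, $f_1$ and $f$ for the abscissa, the ordinate and the slope of a point of the plane.

A *parametric method* knows $M_1$ and $M_2$. It learns about $X$ only by choosing real numbers $\alpha$ and receiving an optimal vertex, with its image, of

$$\min\{h_\alpha(x)=f_1(x)-\alpha f_2(x):x\in X\}.\qquad (P_\alpha)$$

The optimal value is denoted by $\hat h_\alpha$. Let $N(M_1,M_2)$ be the least number of subproblems with which a deterministic parametric method solves every instance of $(P_1)$.

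For $\mu\ge1$, define $\gamma_\mu\in(0,1)$ and $g(\mu)$ by

$$\gamma_\mu=\frac{\mu^\mu}{(1+\mu)^{1+\mu}}(1-\gamma_\mu)^\mu,\qquad g(\mu)=\ln(1/\gamma_\mu).$$

In particular $\gamma_1=1/5$. Put $m=\min\{M_1,M_2\}$ and

$$\Phi=\min_{\mu\ge1}\frac{\ln(M_1M_2)+(\mu-1)\ln m}{g(\mu)},\qquad \theta^*=\frac{5\ln5}{4\ln(5/2)}-1=1.1955\ldots$$

**Theorem 1.** For every $\mu\ge1$,

$$N(M_1,M_2)\le1+\frac{\ln(8M_1M_2)+(\mu-1)\ln(4m)}{g(\mu)}.$$

In particular, $N(M_1,M_2)\le\log_5(40M_1M_2)$.

**Theorem 2.** Fix $\theta\ge1$, and let $m\to\infty$ with $\max\{M_1,M_2\}\le m^\theta$.

(a) If $\theta<\theta^*$, then $N(M_1,M_2)=\log_5(M_1M_2)+O(1)$.

(b) For every $\theta$, $N(M_1,M_2)=\Phi+O(\ln\ln m)$.

The constants depend only on $\theta$. The lower bounds hold for lattice polygons $X$ with coordinates $f_2,f_1$, even if the method may minimize any nonzero linear form and receives the whole optimal face.

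Thus $N(M,M)=2\log_5M+O(1)$.

The classical parametric method is that of Isbell and Marlow [2] and Dinkelbach [3], in which $\alpha$ is the ratio of the last solution. Radzik [4] showed that the product of $|\hat h_\alpha|$ and the current denominator falls by a factor of at least 4 at each step. Bisection and interpolation variants are studied by Ibaraki [5]. The method of [1] combines the classical step with the chord step of bicriteria programming. For the chord step, applied to a Lagrangian dual, Mehlhorn and Ziegelmann [6] showed that the area of the unexplored triangle falls by a factor of 4, and deduced termination from integrality. We use the same kind of termination argument.

Dadush, Koh, Natura and Végh [7] try parameters beyond the classical one, as we do, and halve a Bregman divergence every two iterations. Megiddo's parametric search [8] uses the inner workings of the subproblem solver, so it lies outside our model.

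The closest lower bound we know is that of Wang, Chen and Xia [9]. For real data and a fixed range of denominators, they show that the minimax error after $n$ subproblems is $\exp(-n\ln n+O(n))$, and that the classical method attains it. Their instances are not integral, and the $O(n)$ term depends on the range of denominators. Here that range is exponential in $n$, we determine the exact rate, and the classical method does not attain it.

Our lower bound uses an adversary with nested triangles, as in the study of Pareto curve approximation in [10]. The difficulty is to keep enough lattice points in the triangles without losing a constant factor of area at each step. From Schmidt's games [11] we borrow the observation that only one rational direction is dangerous at each scale. The adjustment of a multiplier to balance two resources is in the spirit of Blackwell [12].

## 2. The one-fifth method

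A *frame* is a triple $(A,E,\sigma)$, with $A,E\in\mathbb R^2$, $\Delta=\det(E,A)>0$ and $0<\sigma\le1$. It gives the point $pA+qE$ the coordinates $(p,q)$. Its *wedge* and its *triangle* are

$$W=\{p\ge\sigma,\ p+q\le1\},\qquad T=W\cap\{q\ge0\}.$$

With $O$ the origin, we have

$$T\subset\operatorname{conv}(O,A,E),\qquad T\subset\sigma A+\operatorname{cone}(A,E).\tag{1}$$

If $A$ and $z$ have positive abscissas, then $q(z)=\det(z,A)/\Delta$ is positive exactly when $f(z)<f(A)$. Put

$$D_s=(1-s)A+sE,\qquad \lambda_s(z)=\det(D_s,z)/\Delta=sp(z)-(1-s)q(z).$$

Let $0<s<1$, and let $z\in T$ have coordinates $(p_0,q_0)$, with $\lambda_s(z)\ne0$. The *update by $(z,s)$* is the following frame:

$$\begin{array}{llll}
(+)\ \text{ if }\lambda_s(z)>0:&A'=z/(p_0+q_0),&E'=D_s,&\sigma'=p_0+q_0;\\[1mm]
(-)\ \text{ if }\lambda_s(z)<0:&A'=z,&E'=\big(q_0-\tfrac{s}{1-s}p_0\big)E,&\sigma'=\sigma/p_0.
\end{array}$$

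Primes will always refer to the new frame.

**Lemma 1.1.**

(a) $W'=\{p+q\le1,\ \lambda_s\ge\lambda_s(z)\}$ in case $(+)$, and $W'=\{p\ge\sigma,\ \lambda_s\ge\lambda_s(z)\}$ in case $(-)$.

(b) $A',E'\in\operatorname{conv}(O,A,E)$, $\sigma\le\sigma'\le1$, and $T'\subset T$.

(c) $\Delta'/\Delta$ equals $s-q_0/(p_0+q_0)$ in case $(+)$, and $p_0\big(q_0-\frac s{1-s}p_0\big)$ in case $(-)$. Both numbers are positive.

*proof:* In case $(+)$, both $A'$ and $E'$ lie on the line $p+q=1$, so $p'+q'=p+q$. The form $p'$ vanishes at $D_s$ and equals $\sigma'$ at $z$, so $p'=\sigma'\lambda_s/\lambda_s(z)$. In case $(-)$ we have $p'=p/p_0$. Moreover $\lambda_s(E')=\lambda_s(z)$, so $p'+q'=\lambda_s/\lambda_s(z)$. This gives (a).

The first two assertions of (b) follow from the formulas. For the third it remains to check that $p\ge\sigma$ on $T'$. In case $(-)$ this is part of (a). In case $(+)$ it follows from (1), since $\sigma'A'=z$.

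Part (c) is the determinant of the coordinates of $A'$ and $E'$. □

**Lemma 1.2.** If $\mu\ge1$ and $s=\gamma_\mu$, every update multiplies $\Delta\sigma^{1-\mu}$ by at most $\gamma_\mu$.

*proof:* In case $(+)$ we have $\Delta'\le s\Delta$ and $\sigma'\ge\sigma$. In case $(-)$, since $q_0\le1-p_0$, the factor is at most $p_0^\mu\big(1-p_0/(1-s)\big)$. This expression is largest when $p_0$ equals

$$v_\mu=\frac{\mu(1-\gamma_\mu)}{1+\mu},$$

and its value there is $v_\mu^\mu/(1+\mu)=\gamma_\mu$. □

For $\mu=1$, the following algorithm always aims at the point one fifth of the way from $A$ to $E$.

**Algorithm:**

0. Set $s\leftarrow\gamma_\mu$, $A\leftarrow(0,4M_1)$, $E\leftarrow(2M_2,-2M_1)$, $\sigma\leftarrow1/(4m)$.
1. Set $\alpha\leftarrow f(D_s)$ and solve $(P_\alpha)$. If $\hat h_\alpha=0$, STOP. Otherwise let $z$ be the image of the solution. If $q(z)<0$, set $z\leftarrow\sigma A$.
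2. Update the frame by $(z,s)$. If $\Delta<1$, STOP. Otherwise go to step 1.

On stopping, return the best solution found.

*proof of Theorem 1:* By Lemma 1.1(b), $A$ and $E$ always have nonnegative abscissas, and these are not both zero. So $D_s$ has positive abscissa, and $\lambda_s$ is a positive multiple of $h_\alpha$.

In the initial frame,

$$p=\frac{f_1}{4M_1}+\frac{f_2}{4M_2},\qquad q=\frac{f_2}{2M_2},$$

so $Y\subset T$.

The inclusion $Y\subset W$ is preserved. Indeed, the image $z$ of the solution satisfies $\lambda_s\ge\lambda_s(z)$ on $Y$. If $q(z)<0$, then $\lambda_s(z)>s\sigma=\lambda_s(\sigma A)$, so this inequality survives the replacement of $z$. Lemma 1.1(a) then applies.

A replacement leaves $A$ unchanged, and none occurs in the first iteration. From then on, therefore, $A$ is a positive multiple of the image $y$ of a solution already found.

If $\hat h_\alpha=0$, the last solution is optimal. Suppose instead that $\Delta<1$ and that some $y'\in Y$ has $f(y')<f(y)$. Then $y,y'\in T$, and integrality gives

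$$1\le\det(y',y)=\Delta\,q(y')\,p(y)\le\Delta,$$

a contradiction. So the output is optimal.

Finally, if the algorithm has not stopped after $n$ iterations, Lemma 1.2 gives

$$1\le\Delta\sigma^{1-\mu}\le\gamma_\mu^n\cdot8M_1M_2(4m)^{\mu-1}.$$

This is the stated bound. □

## 3. Evaluation of the number of subproblems required by any deterministic method

This section proves Theorem 2. Two auxiliary results are proved in the appendix: Lemma 2.1 gives the properties of $g$, and Lemma 2.2 provides lattice points.

The positive constants $c,c_1,C$, and those implied by $O(\cdot)$, depend only on $\theta$. The values of $c$ and $C$ may change from line to line.

### Choice of the parameters

Let $L=\ln(M_1M_2)$, so that $2\ln m\le L\le(1+\theta)\ln m$. By Lemma 2.1, $\theta^*=g(1)/g'(1)-1$ and $g'(1)<3/4$. We treat the two parts of the theorem together.

- For part (a), take $\mu=1$ and $j=3$, and fix $b$ with $g'(1)<b<\min\{3/4,\ \ln5/(1+\theta)\}$.
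- For part (b), take a $\mu$ that attains $\Phi$, and put $j=2$ and $b=g'(\mu)$.

The quotient defining $\Phi$ is at least $(1+\mu)\ln m/(2+\ln(1+\mu))$, and at $\mu=1$ it is at most $(1+\theta)\ln m/\ln5$. So a minimizer exists and is bounded in terms of $\theta$. Theorem 1 therefore gives both upper bounds in Theorem 2.

Put

$$a=g(\mu)-(\mu-1)b,\qquad n^*=L/a.$$

By the concavity of $g$, we have $\ln5\le a\le C$ and $c\le b\le3/4$.

In part (a), $n^*=\log_5(M_1M_2)$ and $\ln m-bn^*\ge cn^*$. In part (b), the first order condition at $\mu$ gives $\ln m\ge b\Phi$, with equality if $\mu>1$. Hence $L=\Phi g(\mu)-(\mu-1)\ln m=a\Phi$, that is, $n^*=\Phi$.

Let

$$n=\lfloor n^*-C_0\rfloor\ \text{ in part (a)},\qquad n=\lfloor n^*-C_0\ln n^*\rfloor\ \text{ in part (b)},$$

where $C_0\ge3/b$ is a large constant. For large $m$ we then have

$$me^{-bn}\ge2n^2.\tag{2}$$

We shall show that $n-k_0$ subproblems do not suffice, for another large constant $k_0$. The other constants will not depend on $k_0$ or $C_0$, and $m$ is taken large after both are fixed. Finally put

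$$\bar\nu=\max\{\mu,8/b\}+1.$$

### The moves of the adversary

The adversary keeps a frame and a finite set $K$ of lattice points. The point $A$ is always a positive multiple of a point of $K$ of least ratio. The triangle $T$ only shrinks, and points are added to $K$ only from the interior of the current $T$.

Call a nonzero linear form $h$ *settled* if $\min_Kh\le\min_Th$. Every point added later then has a value of $h$ strictly above $\min_Kh$. So the face of $\operatorname{conv}K$ that minimizes a settled form never changes again.

To each $h$ we attach a number $t(h)\in[0,1]$:

- $t(h)=0$ if $h(A)<0$;
- $t(h)=1$ if $h(A)\ge0$ and $h(E)\ge0$;
- otherwise $t(h)$ is the solution of $h(D_t)=0$.

For a linear form $\ell$, let $\|\ell\|=\max\{|\ell(A)|,|\ell(E)|\}$, and call $\sigma\|\ell\|$ its *weight*. By Lemma 1.1(b), $\|\ell\|$ never increases. Since $\sigma A\in T$ and $T$ shrinks,

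$$\text{the present and all future weights of }\ell\text{ are at least }\min\nolimits_T|\ell|.\tag{3}$$

An *integer form* is a combination of $f_1$ and $f_2$ with integer coefficients.

Let $k\ge k_0$ and $1\le\nu\le\bar\nu$. Write $\gamma=\gamma_\nu$, $v=v_\nu$ and $\varepsilon=k^{-2}$. Assume that

$$\sigma\le1/k,\ \text{ and every nonzero integer form has weight at least }k^2.\tag{4}$$

For $|s-\gamma|\le k^{-1/3}$ we define two moves.

- The move $(+,s)$ chooses a lattice point $z$ whose coordinates are within $\sigma\varepsilon$ of $(\sigma+2\sigma\varepsilon,\ 2\sigma\varepsilon)$.
- The move $(-,s)$ chooses a lattice point $z$ whose coordinates are within $\varepsilon$ of $(v,\ 1-v-3\varepsilon)$.

Each move adds $z$ to $K$ and updates the frame by $(z,s)$.

These points exist by Lemma 2.2. The three numbers $\gamma$, $v$ and $1-v-\gamma=(1-\gamma)/(1+\nu)$ are at least $c$. So, for large $k_0$, the point $z$ is interior to $T$ and $\lambda_s(z)$ has the sign of the move. Since $q(z)>0$, it becomes the point of least ratio in $K$.

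The *cost* of a move is $\ln(\Delta/\Delta')+(\nu-1)\ln(\sigma'/\sigma)$.

**Lemma 2.3.** Under these assumptions:

(a) The move $(+,s)$ settles $h$ if $s\le t(h)$, and the move $(-,s)$ settles $h$ if $s\ge t(h)$.

(b) The cost of $(\pm,s)$ is $g(\nu)\mp\beta(s-\gamma)+O(\varepsilon)$ for some $\beta\in[c,C]$. Moreover $0\le\ln(\sigma'/\sigma)\le2/\nu+O(\varepsilon)$.

(c) A move multiplies each weight by at least $c$.

(d) For each nonzero linear form $\ell$ there is a sign such that every move of that sign gives $\min_{T'}|\ell|\ge c\,\sigma\|\ell\|$. We say that such a move *repels* $\ell$.

*proof:* (a) If $s\le t(h)$, then $h\ge0$ on the segment $[A,D_s]$. After the move $(+,s)$ this segment contains $A'$ and $E'$, so (1) gives $h\ge h(z)$ on $T'$.

Now let $s\ge t(h)$ and make the move $(-,s)$. Then $T'\subset\operatorname{conv}(O,z,E')$. If $h(E)<0$, then $h(D_s)\le0$. Since $z-E'$ is a positive multiple of $D_s$, we get $h(z)\le h(E')<0$, and so $h\ge h(z)$ on $T'$. If $h(E)\ge0$, then $t(h)<1$ forces $h(A)<0$, so $K$ already contains a point with $h<0$. As $h\ge\min\{0,h(z)\}$ on $T'$, the form is again settled.

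(b) By Lemma 1.1(c), the two costs are, up to $O(\varepsilon)$,

$$-\ln s\qquad\text{and}\qquad-\ln\Big(v^\nu\Big(1-\frac v{1-s}\Big)\Big).$$

Both equal $g(\nu)$ at $s=\gamma$. Their derivatives in $s$ lie in $[-C,-c]$ and $[c,C]$ respectively. Up to $O(\varepsilon)$, the number $\ln(\sigma'/\sigma)$ is $0$ or $\ln(1/v)$, and $\ln(1/v)\le2/\nu$ by Lemma 2.1.

(c) The matrix expressing $A',E'$ in terms of $A,E$ has entries in $[0,1]$ and determinant at least $c$. Its inverse is therefore bounded. Also $\sigma'\ge\sigma$.

(d) Let $d=(1-v-\gamma)/4$, $I_+=[0,\gamma+d]$ and $I_-=[1-v-d,1]$. After a move of sign $\pm$, every point of $T'$ has the form $\xi D_u$ with $u\in I_\pm$. Here $\xi\ge\sigma$, because $T'\subset T$.

The two intervals are at distance $2d$. The affine function $u\mapsto\ell(D_u)$ is therefore constant, or its zero is at distance at least $d$ from one of them. On that interval $|\ell(D_u)|\ge\frac d{1+d}\|\ell\|$. □

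### The strategy

The initial state is

$$A=(\lceil M_2/2\rceil,M_1),\qquad E=(M_2,0),\qquad\sigma=e^{-bn},\qquad K=\{A\}.$$

Then $\Delta=M_1M_2$. By (2), we have $n^2\le f_i\le M_i$ on $T$ for $i=1,2$. So all points added to $K$ are admissible. By (3), the forms $f_1$ and $f_2$ always have weight at least $n^2$.

Call an integer form *oblique* if its two coefficients are nonzero and coprime, identifying $\ell$ with $-\ell$. Initially an oblique form has $|\ell(E)|\ge M_2$ and $|\ell(A)|+|\ell(E)|\ge M_1$. Its initial weight is thus at least

$$\tfrac12e^{L/2-bn}\ge\tfrac12e^{0.05n}>e^{n/50}.\tag{5}$$

One subproblem is answered in each *round*. The rounds are numbered backwards, $k=n,n-1,\dots,k_0+1$. Round $k$ leads from *state $k$* to state $k-1$.

Let $\Gamma$ be a large constant and put $w_0=-(\mu-1)/\Gamma$. Define $\varphi(w)=\Gamma w^j/j$ for $w\ge w_0$, and extend $\varphi$ to the left of $w_0$ by its tangent, whose slope is $1-\mu$. In state $k$ put

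$$r=\ln(1/\sigma),\qquad w=b-r/k,\qquad\nu=\mu+\varphi'(w),$$

$$\Psi=\ln\Delta+(\mu-1)r-kg(\mu)-k\varphi(w).$$

Thus the multiplier $\nu\ge1$ rises when $r$ falls below the schedule $bk$. Neither $\nu$ nor $\Psi$ depends on $r$ in the range $w\le w_0$.

Let $S(\nu)=g(\mu)+(\nu-\mu)b-g(\nu)$. On $[1,\bar\nu]$, Lemma 2.1 gives $S(\nu)\ge c_1(\nu-\mu)$ in part (a), and $S(\nu)\ge c_1(\nu-\mu)^2$ in part (b). For $w\ge w_0$ we have $\nu-\mu=\Gamma w^{j-1}$. So we can fix $\Gamma$ so large that $w\ge w_0$ and $\nu\le\bar\nu$ imply

$$|w|\le\min\{b/4,\ 0.01\},\qquad a+(\mu-1)w\ge1.6,\qquad S(\nu)\ge(\nu-\mu)w+w^2.\tag{6}$$

An oblique form *opens an alarm* at the first state $\kappa$ in which its weight is below $e^{\kappa/50}$. Each form does so at most once, and we shall see that two alarms are never open together. Put $\eta=\kappa^{-1/3}$ while this alarm is open, and $\eta=0$ when no alarm is open.

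In round $k$ the method asks to minimize a form $h$. With $t=t(h)$ and the current $\nu$ and $\gamma=\gamma_\nu$, the adversary acts as follows.

1. If $t\ge\gamma+\eta$, make the move $(+,\gamma+\eta)$. Otherwise, if $t\le\gamma-\eta$, make the move $(-,\gamma-\eta)$.
2. If neither case applies, an alarm is open. Make a move $(\pm,t)$ that repels its form, and close the alarm.
3. If an alarm opened at $\kappa$ is still open and this is its $\lceil\sqrt\kappa\,\rceil$-th round, make an additional move $(\pm,\gamma)$ that repels its form, and close the alarm.
4. Answer with the face of $\operatorname{conv}K$ that minimizes $h$. Decrease $k$ by one. If now $w<w_0$, increase $\sigma$ until $w=w_0$.

By Lemma 2.3(a), $h$ is settled when it is answered. The increase of $\sigma$ in rule 4 shrinks $T$, increases the weights, and changes neither $\nu$ nor $\Psi$.

The idea of rules 1–3 is this. A question with $t$ near $\gamma$ lets the adversary avoid the dangerous form cheaply. A long run of other questions saves enough to pay for an additional move.

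### Proof of Theorem 2

We show by induction that all rounds can be played and that every state satisfies

$$\nu\le\bar\nu,\qquad\Psi\ge0.\tag{7}$$

In state $n$ we have $w=0$, $\nu=\mu$ and $\Psi=L-an=a(n^*-n)$, so (7) holds. Suppose that state $k$ has been reached and that (7) has held so far. By (6), each state $i$ reached so far satisfies

$$\ln\Delta\ge i\big(a+(\mu-1)w\big)\ge1.6\,i,\qquad bi/2\le r\le0.76\,i.\tag{8}$$

*(i) The alarms are far apart.* Let distinct oblique forms $\ell,\ell'$ open alarms at $\kappa\ge\kappa'\ge k$. Norms never increase, so by (8) both norms are at most $e^{0.78\kappa}$ in state $\kappa'$. The forms are integral and independent. Hence, in that state,

$$e^{1.6\kappa'}\le\Delta\le|\ell(A)\ell'(E)-\ell(E)\ell'(A)|\le2e^{1.56\kappa}.$$

For large $k_0$ this gives $\kappa'\le0.98\kappa$. An alarm lasts at most $\lceil\sqrt\kappa\,\rceil<0.02\kappa$ rounds, so alarms do not overlap. Summing over the alarms opened so far, we obtain

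$$\sum\kappa^{-1}=O(1/k_0),\qquad\sum\kappa^{-1/3}=O(1).\tag{9}$$

*(ii) The moves are available.* An oblique form that has opened no alarm has weight at least $e^{k/50}$ in state $k$, and at least $ce^{k/50}$ after one more move.

Consider a form that opened an alarm at $\kappa\ge k$. By (5) we have $\kappa<n$, and its weight in state $\kappa+1$ was at least $e^{\kappa/50}$. At most $\sqrt\kappa+4$ moves are made from that state until the form is repelled. By Lemma 2.3(c), (d) and (3), its weight stays at least $e^{\kappa/50-O(\sqrt\kappa)}\ge k^2$, both before and after it is repelled.

Every nonzero integer form is an integer multiple of $f_1$, $f_2$ or an oblique form. Also $\sigma\le e^{-bk/2}$ by (8), and a move multiplies $\sigma$ by at most $C$. So (4) holds in state $k$, and again before any additional move. If $k>k_0$, round $k$ can be played. It remains to prove (7) in state $k-1$.

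*(iii) The multiplier stays bounded.* Let $\rho=O(1)$ be the decrease of $r$ caused by the moves of a round $i\ge k$. Before the adjustment of $\sigma$ in rule 4, the new value of $w$ is

$$w'=w+\frac{w-b+\rho}{i-1}.\tag{10}$$

So any round increases $\nu$ by at most $O(1/i)$. Suppose that a round has a single move and starts with $\nu\ge\bar\nu-1\ge8/b$. Then $\rho\le b/2$ by Lemma 2.3(b), and $w\le b/4$, so $\nu$ does not increase.

Now count from the last state in which $\nu\le\bar\nu-1$. Only the next round and the rounds with an additional move can increase $\nu$. By (9) their total effect is $O(1/k_0)$, which is less than 1. Hence $\nu\le\bar\nu$ in state $k-1$.

*(iv) The potential stays nonnegative.* Let $\chi$ be the total cost of the moves of round $i$, and call $\chi-g(\nu)$ the *excess* of the round. By (10) and Taylor's formula,

$$(i-1)\varphi(w')-i\varphi(w)\le-\varphi(w)+(\nu-\mu)(w-b+\rho)+R,$$

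where $R=O(1/i)$ if $j=2$, and $R=O(w/i+i^{-2})$ if $j=3$. Since $\varphi(w)\ge0$, (6) gives

$$\Psi'-\Psi\ \ge\ g(\nu)-\chi+S(\nu)-(\nu-\mu)w-R\ \ge\ g(\nu)-\chi+w^2-R.$$

In both cases $w^2-R\ge-Ci^{1-j}$. So $\Psi$ falls by at most the excess plus $Ci^{1-j}$.

We bound the excesses by Lemma 2.3(b), setting aside the terms $O(i^{-2})$, whose sum is $O(1)$. A round with no open alarm then has excess zero. During an alarm opened at $\kappa$:

- a move under rule 1 contributes at most $-c\kappa^{-1/3}$;
- a move under rule 2 contributes at most $C\kappa^{-1/3}$, and occurs at most once;
- the additional move contributes at most $C$, but only after $\lceil\sqrt\kappa\,\rceil$ moves under rule 1, which together contribute at most $-c\kappa^{1/6}$.

For large $k_0$, the total excess of an alarm, finished or not, is therefore at most $C\kappa^{-1/3}$. By (9), the total fall of $\Psi$ is at most $C$ in part (a), and at most $C\ln n$ in part (b). The initial value $a(n^*-n)$ exceeds this when $C_0$ is large. The induction is complete.

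*(v) Conclusion.* Suppose that a deterministic method uses at most $n-k_0$ subproblems. Adding arbitrary questions, we may assume that it uses exactly that many. In state $k_0$ condition (4) holds, so the interior of $T$ contains a lattice point $z$.

All forms asked are settled. The polygons $\operatorname{conv}K$ and $\operatorname{conv}(K\cup\{z\})$ therefore both give exactly the answers that the method received. But $z$ has a smaller ratio than every point of $K$. It is the only optimal solution of the second polygon, and it does not belong to the first. The method fails on one of them, so $N(M_1,M_2)>n-k_0$. □

The threshold $\theta^*$ cannot be raised. If $\max\{M_1,M_2\}=\lfloor m^\theta\rfloor$, then $\Phi/\ln m$ tends to $\min_{\mu\ge1}(\theta+\mu)/g(\mu)$. For $\theta>\theta^*$ this quotient has negative derivative at $\mu=1$. By part (b), $N$ is then smaller than $\log_5(M_1M_2)$ by a constant factor.

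## 4. Example of application

The method of [1] keeps two solutions $x_A$ and $x_B$, obtained from subproblems with negative and positive optimal value respectively. Its next parameter is the least of $f(x_A)$, $f(x_B)$ and the slope of the chord joining their images. The new solution replaces $x_A$ or $x_B$ according to the sign of $\hat h_\alpha$. If the initial parameter $\alpha^0$ gives a positive value, its solution becomes $x_B$ and the second parameter is $f(x_B)$.

**Theorem 3.** Fix $\alpha^0>0$. For all large $M$ there is a lattice polygon in $[1,M]^2$ on which the method of [1], started at $\alpha^0$, needs at least $\log_2M-\log_2\log_2M-O(1)$ subproblems to find an optimal solution.

*proof:* Let $u_i=2^{n-i}-1$, and take the convex hull of

$$B=(1,1),\qquad Z_i=B+u_i\,(i,1),\quad i=1,\dots,n-1.$$

All coordinates are at most $2^{n-1}$. Replace $f_1$ by $f_1+df_2$, where $d=\lceil\alpha^0\rceil$, and take the largest $n$ with $(d+1)2^{n-1}\le M$. The replacement adds $d$ to every ratio and every chord slope. We may therefore follow the method on the original points, started at $\alpha^0-d\le0$.

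The first solution is $B$, with positive value, so the second parameter is 1. For $\alpha=1/i$ with $i\le n-2$ we have

$$h_\alpha(Z_{i'})=h_\alpha(B)-u_{i'}(i'-i)/i.$$

Since $u_{i'}>2u_{i'+1}$, the unique minimizer is $Z_{i+1}$, and $\hat h_\alpha=(i-2^{n-i-1})/i$.

This value is negative for $i\le n-1-\log_2n$. In that range $Z_{i+1}$ becomes $x_A$, while $x_B$ remains $B$. The chord has slope $1/(i+1)$, which is below both ratios and is thus the next parameter. Moreover $f(Z_{i+1})<1/i\le f(Z_i)$, so each of these subproblems strictly improves on all earlier solutions. □

The same run occurs with the modified rule of [1, Section 5], which also selects the chord slope here. For $n=200$ and $\alpha^0=0.5$, the method of [1] solves at least 192 subproblems. By Theorem 1, the one-fifth method solves at most 174 on every instance with the same bounds $M_1=2^{200}$, $M_2=2^{199}$.

The same computation applies to the method of Isbell and Marlow on the points $u_i\,(i,1)$. Started at the first of them, it visits them all, and so uses $\log_2M-O(1)$ subproblems. For $M_1=M_2$, the worst cases of both methods therefore exceed the optimum asymptotically by a factor of at least $\ln5/\ln4=1.16\ldots$

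## 5. Conclusions

The bicriteria representation of [1] leads to an optimal deterministic method once the parameter is chosen differently. When numerator and denominator are integers of comparable length, the area of the frame can be divided by 5 with each subproblem. No deterministic parametric method improves the resulting worst-case count by more than a constant. When one length exceeds the other by a fixed factor above $\theta^*$, a shorter step $\gamma_\mu<1/5$ gives a better bound, and its leading term is again optimal.

We have counted subproblems only, and not the pivoting operations or the arithmetic inside them. We do not know whether the term $O(\ln\ln m)$ in Theorem 2(b) is needed, or whether randomized methods can improve on the base 5.

## Appendix

**Lemma 2.1.** On $[1,\infty)$ the function $g$ is smooth, $g'>0$ and $g''<0$. Moreover

$$\ln(1/v_\mu)\le2/\mu,\qquad g(\mu)\le2+\ln(1+\mu),\qquad g'(1)=\tfrac45\ln\tfrac52=0.7330\ldots$$

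*proof:* Smoothness follows from the implicit function theorem. Put $\tau=\gamma_\mu/(1-\gamma_\mu)$ and $\Lambda=\ln(1/v_\mu)$. From $\gamma_\mu=v_\mu^\mu/(1+\mu)$ and $v_\mu<1$ we get $\tau\le1/\mu$, and

$$g=\ln(1+\mu)+\mu\Lambda,\qquad\Lambda=\ln(1+1/\mu)+\ln(1+\tau)\le1/\mu+\tau\le2/\mu.$$

This proves the two inequalities. Differentiation gives

$$\tau'=-\tau(1+\tau)g',\qquad\Lambda'=-\frac1{\mu(1+\mu)}-\tau g',\qquad(1+\mu\tau)g'=\Lambda.$$

Hence $0<g'\le1/\mu$. At $\mu=1$ we have $\tau=1/4$ and $v_1=2/5$, which gives $g'(1)$. Differentiating again,

$$(1+\mu\tau)g''=-\frac1{\mu(1+\mu)}-\tau g'\big(2-(1+\tau)\mu g'\big).$$

The right side is negative, because $\tau\le1$ and $\mu g'\le1$. □

**Lemma 2.2.** Suppose that $\|\ell\|\ge H>0$ for every nonzero integer form $\ell$. Then for every point $y$ of the plane there is a lattice point whose coordinates $p,q$ differ from those of $y$ by at most $1/H$.

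*proof:* This is a standard transference argument. The vectors $(\ell(A),\ell(E))$, for integer forms $\ell$, make up a plane lattice. Take a Gauss-reduced basis of it. Its two vectors have Euclidean length at least $H$ and make an angle between $60^\circ$ and $120^\circ$.

The corresponding forms $\ell_1,\ell_2$ generate all integer forms, so a point at which both are integers is a lattice point. Rounding $\ell_1(y)$ and $\ell_2(y)$ therefore gives a lattice point $z$ with $|\ell_i(z-y)|\le1/2$ for $i=1,2$.

Let $\delta$ be the coordinate vector of $z-y$, and suppose that it is nonzero. It makes an angle of at most $60^\circ$ with the line spanned by one of the two basis vectors. So $H|\delta|/2\le1/2$. □
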